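# The cycle lengths of the Newton-min algorithm on a P-matrix

Claude

*Autonomous unpublished manuscript*

**Abstract:** The cycle spectrum of a nondegenerate matrix $M$ is the set of the lengths of the cycles that the Newton-min algorithm makes on the problems $0\le x\perp(Mx+q)\ge0$, as $q$ ranges over all real vectors. By a theorem of Ben Gharbia and Gilbert, this finite set omits 2 exactly when $M$ is a **P**-matrix. We prove that, when the order is unrestricted, the spectrum of a **P**-matrix obeys no other constraint. For $K\ge3$ and any two subsets $S$ and $S'$ of $\{3,\dots,K\}$, some positive definite matrix of order $6K$ has spectrum $S$, while its transpose has spectrum $S'$. The matrix is symmetric if $S=S'$, and both spectra persist under small perturbations.

**Key-words:** Cycle spectrum, linear complementarity problem, Newton-min algorithm, **NM**-matrix, **P**-matrix, primal-dual active set method.

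## 1 Introduction

For $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem $\mathrm{LCP}(M,q)$ asks for a vector $x$ such that
$$x\ge0,\qquad Mx+q\ge0,\qquad x^{\mathsf T}(Mx+q)=0 .$$
The matrix $M$ is *nondegenerate* if its principal minors are nonzero, and is a **P**-*matrix* if they are positive. The latter property is equivalent to unique solvability for every $q$ [6; 2009]. It holds when $M$ is *positive definite*, by which we mean that $x^{\mathsf T}Mx>0$ for $x\neq0$, symmetry not being required.

When $M$ is nondegenerate, the Newton-min algorithm either solves the problem or enters a cycle. Ben Gharbia and Gilbert [3, 4; 2013-2019] introduced the class $\mathbf{NM}_k$ of nondegenerate matrices for which no $q$ gives a cycle of length $k$. They proved that $\mathbf{NM}_2=\mathbf P$ and asked for an algebraic description of the other classes.

This paper asks how these classes are related to one another. Define the *cycle spectrum* of $M$ by
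$$\Sigma(M):=\{k\ge2: M\notin\mathbf{NM}_k\}.$$
For continuous maps of an interval, Sharkovskii's theorem says that some periods force others [12; 1964]. Do some cycle lengths of a **P**-matrix force others, possibly for other vectors $q$? Moreover, the identity $\mathbf{NM}_2=\mathbf P$ shows that $\Sigma(M)$ and $\Sigma(M^{\mathsf T})$ agree on the length 2. Must they agree on any other length?

Both answers are negative. Theorem 4.2 shows that the pairs $(\Sigma(M),\Sigma(M^{\mathsf T}))$ given by **P**-matrices of all orders are exactly the pairs of finite subsets of $\{3,4,\dots\}$. An order linear in the largest length suffices. Each single spectrum is attained by a symmetric positive definite matrix, that is, by the Hessian of a strictly convex quadratic program.

## 2 The Newton-min algorithm and its cycles

Write $[\![i,j]\!]:=\{i,\dots,j\}$ and let $M$ be nondegenerate. The *node* $x^{(I)}$ associated with $I\subseteq[\![1,n]\!]$ is the solution to $x_{I^c}=0$, $(Mx+q)_I=0$. As in [3], the algorithm maps $x$ to the node associated with
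$$I(x):=\{i: x_i>(Mx+q)_i\}. \tag{2.1}$$

A *periodic orbit* is a periodic sequence $(x(t))_{t\in\mathbb Z}$ of successive iterates. It is a *$k$-cycle* if its least period is $k\ge2$. The sets $I_t:=I(x(t-1))$ satisfy $x(t)=x^{(I_t)}$. Hence $(x(t))$ and $(I_t)$ have the same least period, even though different sets may define the same node. In particular, $\Sigma(M)\subseteq[\![2,2^n]\!]$.

The class $\mathbf{NM}:=\bigcap_{k\ge2}\mathbf{NM}_k$ consists of the matrices with empty spectrum, for which the algorithm always converges. On a block diagonal matrix the blocks evolve separately, so that
$$\Sigma(M\oplus N)\cup\{1\}=\{\operatorname{lcm}(k,l): k\in\Sigma(M)\cup\{1\},\ l\in\Sigma(N)\cup\{1\}\}. \tag{2.2}$$
Appending an identity block therefore leaves the spectrum unchanged.

Apart from the identity $\mathbf{NM}_2=\mathbf P$, the earlier results we know of either show that a spectrum is empty or exhibit elements of it. It is empty for **M**-matrices [1; 1984], for small perturbations of them [10; 2003], and for **P**-matrices of order at most 2 [2; 2012]. The examples of [2], which have a cyclic structure as ours do, show that each $k\ge3$ belongs to the spectrum of some **P**-matrix. Cycling with a symmetric positive definite matrix is exhibited in [7; 2015].

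We borrow two general ideas. One is to read a Newton iteration as a finite automaton, as in [9; 2015]. The other is to assemble an instance from small switching devices, as is done for the simplex method in [8; 2015]. The additional difficulty here is that all unwanted lengths must be excluded for *every* $q$, so that the thresholds of the devices are not ours to choose.

## 3 The cycles of a ring of cells

Our matrices are made of pairs of indices, called *cells*. A cell can emit a pulse only after its input has dropped by about the height of that pulse or more. We connect the cells in a ring whose gain is close to one. Whatever $q$ is, a cycle then requires every cell to relay every pulse almost without loss.

For a periodic real sequence $f$, let $\operatorname{osc}f:=\max f-\min f$. We write $b^+:=\max(0,b)$ and $b^-:=\min(0,b)$, and $1_T$ for the indicator function of a set $T$.

Fix $0<\delta\le1/2$. A cell has two unknowns $(y,z/\delta)$, whose corresponding components of $Mx+q$ are
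$$u=y+z/\delta+a,\qquad v=u+z-b. \tag{3.1}$$
The numbers $a$ and $b$ are its *inputs*. Its *state* at time $t$ is a pair of digits, a digit being 1 when the corresponding index is in $I_t$. With $c:=(b+\delta a)/(1+\delta)$, the node equations and rule (2.1) give the following table.

| state | equations | $u$ | $z$ | next first digit is 1 iff | next second digit is 1 iff |
|---|---|---|---|---|---|
| 00 | $y=z=0$ | $a$ | $0$ | $a<0$ | $a<b$ |
| 10 | $u=z=0$ | $0$ | $0$ | $a<0$ | $b>0$ |
| 01 | $y=v=0$ | $c$ | $b-c$ | $c<0$ | $a<b$ |
| 11 | $u=v=0$ | $0$ | $b$ | $c<0$ | $b>0$ |

Suppose that $b$ and $c$ have the same strict sign. Define the *rest state* $\mathsf R$ to be 01 if that sign is positive, and 10 if it is negative. Then every successor state is $\mathsf R$, 00 or 11, and the table gives
$$11\to\mathsf R,\qquad
\mathsf R\to\begin{cases}00&\text{if }a\ge b^+,\\ \mathsf R&\text{otherwise,}\end{cases}\qquad
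00\to\begin{cases}00&\text{if }a\ge b^+,\\ 11&\text{if }a<b^-,\\ \mathsf R&\text{otherwise.}\end{cases} \tag{3.2}$$

The first lemma says that only this regime lets $z$ vary appreciably. It assumes no bound on the size of the inputs.

**Lemma 3.1 (response of a cell)** *Let $a$ and $b$ be periodic sequences, and consider a periodic sequence of states, with values $u(t)$ and $z(t)$, that obeys the table. Set*
$$\omega:=\operatorname{osc}a+\operatorname{osc}b,\qquad \rho:=\delta\operatorname{osc}a+\operatorname{osc}b,$$
*and let $T$ be the set of times at which the state is 11. Then $\operatorname{osc}u\le10\,\omega$, and at least one of the following holds.*

*(i) $\operatorname{osc}z\le16\rho$.*

*(ii) All the numbers $b(t)$ and $c(t)$ have the same strict sign, and the states follow (3.2). The set $T$ is nonempty and its elements are at least 3 apart. For all $t$,*
$$|b(t)|\le\omega\qquad\text{and}\qquad|z(t)-b(t)1_T(t)|\le\rho,$$
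*and for $t\in T$,*
$$a(t-2)\ge b(t-2)^+\qquad\text{and}\qquad a(t-1)<b(t-1)^-. \tag{3.3}$$

PROOF. Note that $\delta\omega\le\rho\le\omega$ and $\operatorname{osc}c\le\rho$, and that $b-c=\delta(b-a)/(1+\delta)$. If the state is constant, the table gives $\operatorname{osc}u\le\omega$ and $\operatorname{osc}z\le\rho$. Assume from now on that it is not. By periodicity, each state that occurs is both entered and left.

1) *All the $b(t)$ and $c(t)$ have the same strict sign.* Then (3.2) applies, and the state 00 must occur. Entering it requires $a\ge b^+$ and leaving it requires $a<b^+$. Hence $|a-b^+|\le\omega$ at all times. In the states $\mathsf R$ and 00, the table now gives
$$|z|\le\delta\omega\le\rho\qquad\text{and}\qquad|u-b^+|\le\omega .$$
If $T=\varnothing$, then (i) holds and $\operatorname{osc}u\le3\omega$.

If $t\in T$, the state at $t-1$ is 00, the state at $t-2$ is not 11, and (3.3) holds. According to the sign of $b$, (3.3) bounds $|b(t-2)|$ or $|b(t-1)|$ by $\operatorname{osc}a$. Thus $|b|\le\omega$ and $|u|\le2\omega$ at all times, and (ii) holds.

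2) *Reduction of the remaining case.* Suppose that there is no common strict sign, and let $\alpha:=\max|a|$. Then
$$\max|b|\le\operatorname{osc}b+\delta\alpha .$$
Indeed, otherwise $b$ would keep its sign and satisfy $|b|>\delta\alpha$ at all times, so that $c$ would have that sign too.

If $\alpha\le2\omega$, we get $|b|\le3\rho$ and $|c|\le5\rho$. Then $|u|\le5\omega$ and $|z|\le8\rho$, which suffices.

If $\alpha>2\omega$, then $\alpha-\operatorname{osc}a>\alpha/2+\operatorname{osc}b\ge\max|b|$. Hence $a$ and $a-b$ have the same constant strict sign. The two signs are treated next.

3) *The case $a>0$ and $a>b$.* Here $c>b$. The state 00 is never left, so it does not occur. The state 11 could only be reached from itself, with $c<0<b$, so it does not occur either. Thus 10 and 01 both occur, which requires $c<0$ at some time and $b>0$ at some time. Since $b<c$, both $b$ and $c$ change sign, so that $|b|,|c|\le\rho$. Therefore $|u|\le\rho$ and $|z|\le2\rho$.

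4) *The case $a<0$ and $a<b$.* Here $c<b$. The state 00 could only be reached from 11, with $b\le0\le c$, so it does not occur. The state 10 is entered only when $b\le0$ and left only when $b>0$. If it occurs, then $|b|\le\rho$ at all times. The state 01 is entered only when $c\ge0$ and left only when $c<0$. If it occurs, then $|c|\le\rho$ at all times. In every state that occurs, we thus have $|u|\le\rho$ and $|z-b|\le\rho$. This gives (i) and the bound on $\operatorname{osc}u$. □

We now connect $m$ cells, numbered $1,\dots,m$ modulo $m$. Let $C$ be the cyclic shift, $(Cz)_i=z_{i-1}$. Given integer $m\times m$ matrices $B$ and $B'$ and a number $\varepsilon>0$, put
$$\delta:=\varepsilon^2,\quad W:=C+\varepsilon B,\quad W':=C+\varepsilon B',\quad A:=\mathrm{Id}+\delta W,\quad A':=\mathrm{Id}+\delta W',$$
and
$$M_\varepsilon(B,B'):=\begin{pmatrix}\mathrm{Id}&A\\ A'^{\mathsf T}&A'^{\mathsf T}A+\delta\,\mathrm{Id}\end{pmatrix}.$$
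Cell $i$ consists of the indices $i$ and $m+i$. Observe that
$$M_\varepsilon(B,B')^{\mathsf T}=M_\varepsilon(B',B). \tag{3.4}$$

The cycles of this matrix are described by the following objects, in which $B'$ plays no part. A *pattern* is a family of signs $s_i=\pm1$ and nonempty sets $T_i\subseteq\mathbb Z$, indexed by the cells, such that the elements of each $T_i$ are at least 3 apart and
$$T_{i+1}=T_i+d_i,\qquad\text{where}\quad d_i:=\begin{cases}2&\text{if }s_i=1,\\1&\text{if }s_i=-1.\end{cases}$$
Each $T_i$ has period $\sum_jd_j\le2m$, so there are finitely many patterns. A pattern is *$k$-regular* if its sets $T_i$ are cosets of $k\mathbb Z$. A time is *idle* for cell $i$ if it lies outside $T_i\cup(T_i-1)\cup(T_i-2)$.

With a pattern and the matrix $B$, we associate
$$g_i(t):=\sum_jB_{ij}s_j1_{T_j}(t),\qquad D_i(t):=g_i(t-2)-g_i(t-1),$$
and the *margin*, which is the integer
$$\Phi:=\sum_{i=1}^m\min_{t\in T_i}D_i(t).$$
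In a $k$-regular pattern, $g_i$ is $k$-periodic. Then $D_i(t)$ has a single value on $T_i$, which we denote by $D_i$.

**Definition 3.2 (selection)** The integer matrix $B$ *selects* a set $S\subseteq\{3,4,\dots\}$ if the following conditions hold.

(a) Every pattern with $\Phi\ge0$ is $k$-regular for some $k\in S$, has $\Phi\le1$, and satisfies
$$|g_i(t')-g_i(t-2)|\ge2\qquad\text{whenever } t\in T_i\text{ and }t'\text{ is idle for }i. \tag{3.5}$$

(b) For each $k\in S$, some $k$-regular pattern has $\Phi=1$.

Condition (3.5) keeps the inputs away from their thresholds between pulses. It is used to exclude cycles whose pulses have period $k$ but whose index sets have a longer period.

**Proposition 3.3 (spectrum of a ring)** *Suppose that $B$ selects $S$, and let $B'$ be any integer matrix of the same order. For all sufficiently small $\varepsilon>0$, every matrix $N$ with $\|N-M_\varepsilon(B,B')\|_2\le\varepsilon^4$ is positive definite and has spectrum $S$. Along each cycle of $N$, every index enters and leaves $I_t$.*

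PROOF. The constants in $O(\cdot)$ depend only on $m$, $B$ and $B'$. In particular, they do not depend on $N$, on $q$, or on the orbit.

1) *Preliminaries.* Let $\bar A:=(A+A')/2$. For $x=(y,y')$,
$$x^{\mathsf T}M_\varepsilon x=\|y+\bar Ay'\|^2-\tfrac14\|(A-A')y'\|^2+\delta\|y'\|^2 .$$
Since $A-A'=O(\delta)$ and $\bar A=O(1)$, this is at least a fixed positive multiple of $\delta\|x\|^2$. The matrix $E:=N-M_\varepsilon$ has norm at most $\delta^2$, so $N$ is positive definite.

Write $x=(y,z/\delta)$, $q=(q',q'')$, $Ex=(e,e')$ and $Nx+q=(u,v)$. Then each cell satisfies (3.1), with the input vectors
$$a=q'+Wz+e,\qquad b=A'^{\mathsf T}q'-q''-\delta W'^{\mathsf T}u+A'^{\mathsf T}e-e'.$$
Put $p:=q'$ and $r:=A'^{\mathsf T}q'-q''$. The map $q\mapsto(p,r)$ is a bijection. Since $\delta x=(\delta u-z-\delta a,\,z)$ and $\|E\|_2\le\delta^2$, we have
$$a=p+Wz+\delta L(a,u,z),\qquad b=r+\delta L'(a,u,z), \tag{3.6}$$
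where $L$ and $L'$ are linear maps of norm $O(1)$ that do not depend on $x$ or $q$.

2) *Every cycle defines a pattern.* Consider a cycle, and let $\alpha:=\max_i\operatorname{osc}a_i$ and $\beta:=\max_i\operatorname{osc}b_i$. By lemma 3.1, all the $u_i$ and $z_i$ have oscillation $O(\alpha+\beta)$. Hence (3.6) gives $\beta=O(\delta(\alpha+\beta))$, that is, $\beta=O(\delta\alpha)$. If $\alpha$ vanished, $a$, $u$ and $z$ would be constant, and so would $x$. After multiplying $q$ and the orbit by a positive number, we may thus assume that $\alpha=1$.

Now $\operatorname{osc}b_i=O(\delta)$. Lemma 3.1 and (3.6) give
$$\operatorname{osc}z_i\le\operatorname{osc}a_i+O(\delta),\qquad \operatorname{osc}a_{i+1}\le\operatorname{osc}z_i+O(\varepsilon).$$
Going backwards around the ring from a cell with $\operatorname{osc}a_i=1$, we find that $\operatorname{osc}z_i=1+O(\varepsilon)$ for every $i$. So every cell is in case (ii) of the lemma.

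Let $T_i$ be the set of times at which cell $i$ is in state 11, and write $b_i(0)=s_ih_i$ with $s_i=\pm1$ and $h_i>0$. Then $z_i(t)=s_ih_i1_{T_i}(t)+O(\delta)$, whence $h_i=1+O(\varepsilon)$. With $g_i$ defined as above, (3.6) gives for all $t$ and $t'$
$$a_i(t)-a_i(t')=s_{i-1}h_{i-1}\big[1_{T_{i-1}}(t)-1_{T_{i-1}}(t')\big]+\varepsilon\big[g_i(t)-g_i(t')\big]+O(\delta). \tag{3.7}$$
With $\theta_i:=(s_ih_i)^+$, the inequalities (3.3) imply
$$a_i(t-2)\ge\theta_i-O(\delta),\qquad a_i(t-1)\le\theta_i-h_i+O(\delta)\qquad(t\in T_i). \tag{3.8}$$
By (3.7), such a drop is possible only if
$$s_{i-1}\big[1_{T_{i-1}}(t-2)-1_{T_{i-1}}(t-1)\big]=1\qquad(t\in T_i). \tag{3.9}$$
This means that $T_i\subseteq T_{i-1}+d_{i-1}$. The number of elements of $T_i$ in one period of the orbit is thus nonincreasing around the ring. It is therefore constant, all the inclusions are equalities, and $(s_i,T_i)_i$ is a pattern.

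By (3.7)-(3.9), we have $h_i\le h_{i-1}+\varepsilon D_i(t)+O(\delta)$ for all $t\in T_i$. Taking the minimum over $t$ and summing over $i$ gives $\Phi\ge-O(\varepsilon)$. Since $\Phi$ is an integer, $\Phi\ge0$. By condition (a), the pattern is $k$-regular for some $k\in S$, has $\Phi\le1$, and satisfies (3.5).

3) *The cycle has length $k$.* The numbers $h_{i-1}+\varepsilon D_i-h_i$ are at least $-O(\delta)$, and their sum is $\varepsilon\Phi\le\varepsilon$. Each is therefore at most $\varepsilon+O(\delta)$. Together with (3.7) and (3.8), this yields
$$-O(\delta)\le a_i(t-2)-\theta_i\le\varepsilon+O(\delta)\qquad(t\in T_i). \tag{3.10}$$
Let $t'$ be idle for $i$. Then $t'\notin T_{i-1}$, and for $t\in T_i$, formula (3.7) gives
$$a_i(t')-a_i(t-2)=\begin{cases}-1+O(\varepsilon)&\text{if }s_{i-1}=1,\\ \varepsilon\,[g_i(t')-g_i(t-2)]+O(\delta)&\text{if }s_{i-1}=-1.\end{cases} \tag{3.11}$$
Recall that $b_i(t')^+=\theta_i+O(\delta)$. By (3.5), (3.10) and (3.11), the inequality $a_i(t')\ge b_i(t')^+$ holds exactly when $s_{i-1}=-1$ and $g_i(t')>g_i(t-2)$. This condition depends only on $t'$ modulo $k$.

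The state of cell $i$ is 00 on $T_i-1$, 11 on $T_i$, and $\mathsf R$ on $T_i+1$. Any other time has the form $t'+1$ with $t'$ idle, and the state is then 00 or $\mathsf R$ according to the condition just found. Hence $(I_t)$ is $k$-periodic. Since $T_i$ has least period $k$, the cycle has length $k$.

This proves that $\Sigma(N)\subseteq S$. Every cell visits both 00 and 11, which proves the last assertion of the proposition.

4) *Every $k\in S$ occurs.* Take a $k$-regular pattern with $\Phi=1$. Since $\sum_i(D_i-1/m)=0$, there are numbers $h_i=1+O(\varepsilon)$ such that
$$h_i=h_{i-1}+\varepsilon(D_i-1/m)\qquad\text{for all }i.$$
Set $r_i:=s_ih_i$, $\bar z_i(t):=r_i1_{T_i}(t)$ and $\bar a(t):=p+W\bar z(t)$. Since $\bar z$ is $k$-periodic, we can choose $p=O(1)$ so that
$$\bar a_i(t-2)=r_i^++\frac{\varepsilon}{2m}\qquad(t\in T_i). \tag{3.12}$$
The pair $(p,r)$ determines $q$. Formulas (3.7) and (3.11) hold for $\bar a$. It follows that
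$$\bar a_i(t-1)=r_i^--\frac{\varepsilon}{2m}+O(\delta)\qquad(t\in T_i), \tag{3.13}$$
and, by (3.5), that $|\bar a_i(t')-r_i^+|\ge\varepsilon$ when $t'$ is idle for $i$.

Assign to cell $i$ the state 00 on $T_i-1$, the state 11 on $T_i$, and the rest state $\mathsf R$ associated with $s_i$ on $T_i+1$. For idle $t'$, assign at time $t'+1$ the state 00 if $\bar a_i(t')>r_i^+$, and $\mathsf R$ otherwise. This defines index sets of least period $k$. Let $x(t)$ be their nodes.

Fix $t$ and let $\nu:=\|a(t)\|+\|b(t)\|$. The table shows that $u(t)$ and $z(t)$ are $O(\nu)$, and that $z_i(t)=b_i(t)1_{T_i}(t)+O(\delta\nu)$. By (3.6), $b(t)=r+O(\delta\nu)$ and $a(t)=\bar a(t)+O(\delta\nu)$. Hence $\nu=O(1)$ and
$$a(t)=\bar a(t)+O(\delta),\qquad b(t)=r+O(\delta).$$
In particular, $b_i(t)$ and $c_i(t)$ have the sign $s_i$, so the successor states are given by (3.2).

At the times in $T_i-2$, $T_i-1$ and $T_i$, the successors are the assigned states, by (3.12), (3.13) and the rule $11\to\mathsf R$. At an idle time $t'$, the comparison of $a_i(t')$ with $b_i(t')^+$ has the assigned outcome, and it remains to exclude a transition to 11. If $s_{i-1}=1$, the state 00 is assigned only on $T_i-1$, so the state at $t'$ is $\mathsf R$. If $s_{i-1}=-1$, then $a_i(t')=r_i^++O(\varepsilon)>b_i(t')^-$. In both cases the transition is impossible. Thus $(x(t))$ is a $k$-cycle. □

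## 4 A characterization of the cycle spectra

What remains is a finite problem on patterns. We use $2K$ cells to measure the gaps between pulses. The signs of $K$ further cells adjust the travel time around the ring to a multiple of the desired length.

**Lemma 4.1 (every set can be selected)** *Let $K\ge3$ and $m=3K$. Every subset $S$ of $[\![3,K]\!]$ is selected by some integer $m\times m$ matrix.*

PROOF. We take $B=B^1+B^2+\lambda B^3$, where the large integer $\lambda$ is chosen last. Both $g_i$ and $D_i(\cdot)$ are linear in $B$, so we can speak of the contribution of each term.

1) *The matrix $B^3$.* Its only nonzero entries are
$$B^3_{i,i-1}=B^3_{i,i-2}=-1,\qquad i\in[\![3,2K+1]\!].$$
Every pattern satisfies (3.9). For these $i$ and for $t\in T_i$, the contribution of $B^3$ to $D_i(t)$ is therefore
$$-1-s_{i-2}\big[1_{T_{i-2}}(t-2)-1_{T_{i-2}}(t-1)\big]\in\{0,-1,-2\}.$$
Call a pattern *aligned* if all these contributions vanish. Recall that $T_{i-2}=T_i-d_{i-1}-d_{i-2}$.

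If $s_{i-2}=-1$, the contribution vanishes on $T_i$ exactly when $T_i+d_{i-1}-1\subseteq T_i$, that is, when $s_{i-1}=-1$. If $s_{i-2}=1$, it vanishes exactly when $T_i+d_{i-1}+1\subseteq T_i$, that is, when $s_{i-1}=1$ and the pattern is 3-regular. The aligned patterns are thus of two types:

- type $-$: $s_j=-1$ for all $j\in[\![1,2K]\!]$;
- type $+$: $s_j=1$ for all $j\in[\![1,2K]\!]$, and the pattern is 3-regular.

For each $k\in[\![3,K]\!]$, there is a $k$-regular pattern of type $-$. Indeed, give the sign $+1$ to exactly $l$ of the last $K$ cells, with $l<k$ chosen so that $k$ divides $\sum_jd_j=3K+l$, and take $T_1=k\mathbb Z$.

2) *The matrix $B^1$.* For all $i$, put $B^1_{ij}=2^j$ if $j\in[\![1,2K]\!]$, and $B^1_{ij}=0$ otherwise. Let $H$ be an integer that bounds the absolute value of the contribution of $B^1$ to $\sum_iD_i(t_i)$, for all patterns and all times $t_i$. For $k\in S$, let $H_k$ be the largest contribution of $B^1$ to $\sum_iD_i$ among the aligned $k$-regular patterns.

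3) *The matrix $B^2$.* Let $f:[\![-K,K]\!]\to\mathbb Z$ be a function with zero sum. The only possibly nonzero entries of $B^2$ are
$$B^2_{K+2,\,j}=\sum_{l\ge K+1-j}f(l),\qquad j\in[\![1,2K]\!].$$
Write $T:=T_{K+2}$. In a pattern of type $-$, we have $T_j=T+j-K-2$ for $j\in[\![1,2K]\!]$. The contribution of $B^2$ to $D_{K+2}(t)$ is then
$$\sum_{j=1}^{2K}B^2_{K+2,\,j}\big[1_T(t+K+1-j)-1_T(t+K-j)\big]=\sum_{l=-K}^Kf(l)1_T(t+l). \tag{4.1}$$
If the pattern is $k$-regular and $t\in T$, this equals $\sum_{k\mid l}f(l)$.

A pattern of type $+$ gives the same value as a 3-regular pattern of type $-$. Indeed, in both cases and for $t\in T$, the number $s_j[1_{T_j}(t-2)-1_{T_j}(t-1)]$ is $0$, $-1$ or $1$ according as $j-K-2$ is congruent to $0$, $1$ or $2$ modulo 3.

We take $f=f_0+\mu f_1$, where $\mu$ is a large integer and $f_1$ is the odd function with $f_1(l)=2^l$ for $l\in[\![1,K]\!]$. The function $f_0$ vanishes on the negative integers and has $f_0(0)=-H-1$. Its values $f_0(K),\dots,f_0(1)$ are determined in this order by
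$$\sum_{k\mid l}f_0(l)=\begin{cases}1-H_k&\text{if }k\in S,\\ -H-1&\text{if }k\in[\![2,K]\!]\setminus S,\\ 0&\text{if }k=1.\end{cases}$$
The last condition ensures that $f$ has zero sum. For $k>K$, the sum on the left equals $f_0(0)=-H-1$.

4) *The margins.* In an aligned $k$-regular pattern, neither $B^3$ nor the odd function $f_1$ contributes to the margin. If $k\notin S$, then $\Phi\le-1$. If $k\in S$, then $\Phi\le1$, with equality for at least one such pattern. This proves (b).

Next, consider an aligned pattern that is not $k$-regular for any $k$. It is of type $-$. For $t\in T$, the function $f_1$ contributes to (4.1) the amount $\mu F(t)$, where
$$F(t):=\sum_{l=1}^K2^l\big[1_T(t+l)-1_T(t-l)\big].$$
The sum of $F$ over the elements of $T$ in one period is zero. If $F$ does not vanish on $T$, then $F(t)\le-1$ for some $t\in T$. Hence $\Phi\le H+\sum_l|f_0(l)|-\mu$, and we fix $\mu$ so that this bound is negative.

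If $F$ vanishes on $T$, then all its brackets vanish there, since $2^l$ exceeds the sum of the smaller powers. Thus $T$ is symmetric about each of its points, up to distance $K$. A gap of length at most $K$ would then be equal to both neighboring gaps, and by induction $T$ would be a coset, which is excluded. So all the gaps exceed $K$, the value of (4.1) on $T$ is $-H-1$, and $\Phi\le-1$.

Finally, a pattern that is not aligned has $\Phi\le H+\sum_j|B^2_{K+2,\,j}|-\lambda$, which is negative for large $\lambda$.

5) *Condition (3.5).* By step 4, a pattern with $\Phi\ge0$ is aligned and $k$-regular with $k\in S$. If $k=3$, there are no idle times. Suppose that $k\ge4$, so that the pattern is of type $-$.

For $i\in[\![3,2K+1]\!]$, the contribution of $\lambda B^3$ to $g_i$ is $\lambda$ on $T_i-2$ and $0$ at idle times. The other contributions are bounded independently of $\lambda$, so (3.5) holds for large $\lambda$.

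For the other $i$, only $B^1$ contributes, and $-g_i(t)$ is the sum of the $2^j$ over the set $\{j\in[\![1,2K]\!]:t\in T_j\}$. These sets are nonempty, and they are disjoint for different residues of $t$ modulo $k$. The corresponding values of $g_i$ are thus distinct even integers, which gives (3.5). □

**Theorem 4.2 (cycle spectra of P-matrices)** *For subsets $S$ and $S'$ of $\{2,3,\dots\}$, the following conditions are equivalent:*

*(i) there is a **P**-matrix $M$, of some order, with $\Sigma(M)=S$ and $\Sigma(M^{\mathsf T})=S'$;*

*(ii) $S$ and $S'$ are finite and do not contain 2.*

*More precisely, if $K\ge3$ and $S,S'\subseteq[\![3,K]\!]$, there is a rational positive definite matrix $M$ of order $6K$ such that*

1. *$\Sigma(N)=S$ and $\Sigma(N^{\mathsf T})=S'$ for all $N$ in a neighborhood of $M$;*
2. *$M$ is symmetric if $S=S'$;*
3. *for every $q$ and every cycle of the algorithm on $\mathrm{LCP}(M,q)$, each of the $6K$ indices enters and leaves $I_t$.*

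PROOF. [(i) ⇒ (ii)] Spectra are finite. Both $M$ and $M^{\mathsf T}$ are **P**-matrices, so neither has a 2-cycle, by the identity $\mathbf{NM}_2=\mathbf P$ of [3, 4].

[(ii) ⇒ (i)] It suffices to prove the more precise statement. By lemma 4.1, there are matrices $B$ and $B'$ of order $3K$ that select $S$ and $S'$. Take $B=B'$ if $S=S'$. Let $M:=M_\varepsilon(B,B')$ with $\varepsilon$ rational and small. All the claims follow from (3.4) and from proposition 3.3, applied to $(B,B')$ and to $(B',B)$. □

A key step in [3] is that 2-cycles can be detected by looking only at those in which a single index moves. Point 3 shows that, for $k\ge3$, no number of moving indices depending only on $k$ suffices. The next corollary records this and two other consequences for the classes $\mathbf{NM}_k$.

**Corollary 4.3 (the classes $\mathbf{NM}_k$ for $k\ge3$)** *Let $k\ge3$.*

1. *In every order $n\ge6k$, some symmetric positive definite matrix belongs to all the $\mathbf{NM}_l$ with $l\ne k$, but not to $\mathbf{NM}_k$. Hence $\mathbf{NM}_k$ cannot be dropped from the intersection that defines $\mathbf{NM}$.*
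2. *In every order $n\ge6k$, some positive definite matrix $M\in\mathbf{NM}$ has $M^{\mathsf T}\notin\mathbf{NM}_k$. Hence neither $\mathbf{NM}_k$ nor $\mathbf{NM}$ is closed under transposition in these orders.*
3. *There are symmetric positive definite matrices of arbitrarily large order that are not in $\mathbf{NM}_k$, although all their proper principal submatrices are in $\mathbf{NM}$.*

PROOF. For points 1 and 2, apply the theorem with $K=k$ to the pairs $(\{k\},\{k\})$ and $(\varnothing,\{k\})$, and append an identity block.

For point 3, take $S=S'=\{k\}$ and any $K\ge k$. A cycle for a proper principal submatrix $M_{JJ}$ would extend to a cycle for $M$, by setting $x_{J^c}=0$ and taking $q_{J^c}$ large. The indices outside $J$ would never enter $I_t$, contrary to point 3 of the theorem. □

Since there are up to $2^n$ nodes, one might hope to replace the order $6K$ by an order logarithmic in $K$. A standard counting argument shows that a power of $K$ is needed.

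**Proposition 4.4 (lower bound on the order)** *There is an absolute constant $\gamma$ with the following property. If every subset of $[\![3,K]\!]$ is the spectrum of a **P**-matrix of order at most $n$, then $K\le\gamma n^4$.*

PROOF. By (2.2), we may assume that all the matrices have order $n$. For $I\subseteq[\![1,n]\!]$ and $i\in[\![1,n]\!]$, consider the linear form
$$q\mapsto(\det M_{II})\,\big(x^{(I)}-Mx^{(I)}-q\big)_i .$$
Its coefficients are polynomials of degree at most $n$ in the entries of $M$. The signs of these $n2^n$ forms at $q$ determine the map $I\mapsto I(x^{(I)})$, and hence the cycle lengths for that $q$.

The forms have rank $n$, as the case $I=\varnothing$ shows. The set of their sign vectors over all $q$ is therefore determined by the signs of their $n\times n$ determinants, because the chirotope of an oriented matroid determines its covectors [5; 1999, chapter 3]. These determinants form a list of $(n2^n)^n$ polynomials of degree at most $n^2$ in $n^2$ variables.

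By Warren's theorem, in the form that allows zero signs [13, 11; 1968-1993], a list of $s\ge l$ polynomials of degree at most $d$ in $l$ real variables has at most $(\gamma'ds/l)^l$ sign vectors, where $\gamma'$ is an absolute constant. The **P**-matrices of order $n$ thus have at most $2^{O(n^4)}$ different spectra, whereas $[\![3,K]\!]$ has $2^{K-2}$ subsets. □

## 5 Discussion and perspectives

Theorem 4.2 identifies the spectra that omit 2. For those that contain 2, we have only a partial answer. The $1\times1$ matrix $(-1)$ has spectrum $\{2\}$. Let $S$ be a finite set that contains 2, and that contains $2k$ whenever it contains an odd number $k$. Choose a symmetric **P**-matrix $M$ with spectrum $S\setminus\{2\}$. By (2.2), the symmetric nondegenerate matrix $M\oplus(-1)$ has spectrum $S$.

Consequently, a finite subset of $\{2,3,\dots\}$ that is not the spectrum of any nondegenerate matrix must contain 2 and an odd number $k$, but not $2k$. We do not know whether such a set exists. The set $\{2,5\}$ is a natural test case.

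Two quantitative questions also remain. The least order in which **P**-matrices realize all the subsets of $[\![3,K]\!]$ lies between a constant multiple of $K^{1/4}$ and $6K$, and its true growth is unknown to us. Our matrices are also ill conditioned, since $M_\varepsilon$ becomes singular as $\varepsilon\to0$. It would be interesting to know whether every finite subset of $\{3,4,\dots\}$ is the spectrum of a symmetric positive definite matrix whose condition number is bounded by an absolute constant.
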